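# The Price of Indivisibility in Online Submodular Maximization with Convex Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, a learner selects a set of items and then observes a monotone submodular reward function and a convex cost function. The total cost must fit in a budget proportional to $T$. With fractional decisions, the approximation ratio $1-1/e$ is known to be attainable. We determine the best ratio attainable in polynomial time with integral decisions, assuming $\mathrm{NP}\ne\mathrm{RP}$.

For convex quadratic costs with non-negative coefficients, it is $1-e^{-\phi}\approx0.461$, where $\phi=(\sqrt5-1)/2$. For costs that add up a fixed convex function $c$ of non-negative linear loads, it is $1-e^{-\alpha}$, where $\alpha$ is the largest mean of a Poisson variable $N$ with $\mathbb E\,c(sN)\le c(s)$ for all $s>0$. The same law, with $c(s)=s^p$, holds for sos-convex polynomials of fixed even degree $p$ with non-negative coefficients.

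One algorithm attains these ratios and never exceeds the budget. Its expected regret is $\mathcal O(\sqrt T)$ for i.i.d. costs. For obliviously adversarial costs it is $\mathcal O(\sqrt{WT})$, against benchmarks that meet the budget on every window of a known length $W$. Our lower bound also shows that the golden-ratio approximation of Klimm, Pfetsch, Raber and Skutella for packing under a convex quadratic constraint is optimal unless $\mathrm P=\mathrm{NP}$.

## 1 Introduction

Many sequential allocation problems combine diminishing returns with diseconomies of scale. A seller gains less from each product added to a bundle, while each additional product costs more to make. The seller often commits to a bundle before learning its value or its cost, and has one budget for the whole horizon.

Sadeghi, Raut and Fazel [1] modeled such problems as online DR-submodular maximization with convex long-term constraints, with quadratic production costs as their nonlinear example. They obtained sub-linear $(1-1/e)$-regret for fractional decisions and proposed pipage rounding for indivisible items. Rounding preserves a linear cost in expectation, but it need not preserve a convex one. The point $(1/n,\dots,1/n)$ costs $1/n$ under $h(y)=\sum_i y_i^2$, whereas every random set with those marginals has expected cost $1$.

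The theorems of [1] concern fractional decisions and are unaffected by this example. They leave open what can be achieved when items are indivisible and costs are convex. We show that $1-1/e$ is then out of reach, and we identify the constant that replaces it.

### 1.1 Related work

**Online optimization with long-term constraints.** With adversarial costs, sub-linear regret and violation are impossible against a benchmark that is feasible only over the full horizon [4]. This led to the window benchmark of [5]. Continuous submodular rewards were studied with linear costs in [2, 3] and with convex costs in [1]. Our bounded multiplier, stopping rule and treatment of windows follow [5–7]. Our linearization of the reward is the non-oblivious one of [14, 15].

**Packing under convex constraints.** Klimm et al. [8] gave a $\phi$-approximation for maximizing a linear function of binary variables under a non-negative convex quadratic constraint, and proved APX-hardness. Our quadratic surrogate adapts their relaxation. Our treatment of black-box costs extends the inequality behind their $1-\sqrt3/e$ bound for the greedy algorithm. Srivastava and Teng [9] gave offline bicriteria guarantees for submodular rewards under supermodular costs of bounded curvature.

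**Poisson bounds.** For offline minimization of load costs, Makarychev and Sviridenko [10] obtained Poisson-moment approximation factors from a decoupling inequality. Paccagnan and Gairing [11] proved tight hardness for congestion games using Feige's partition systems [12]. Related results hold for concave coverage [13]. We use both decoupling and partition systems. A budget additionally requires a lower bound that controls reward and cost together, for sets of every size, since a learner may alternate between cheap and expensive sets.

| Paper | Setting | Decisions | Reward | Ratio | Hardness shown |
|---|---|---|---|---|---|
| [1] | online | fractional | DR-submodular | $1-1/e$ | – |
| [8] | offline | integral | linear | $\phi$ | APX-hard |
| This paper | offline | integral | linear | – | $\phi+\epsilon$ |
| This paper | online and offline | integral | submodular | $1-e^{-\phi}$ (offline: minus $\epsilon$) | $1-e^{-\phi}+\epsilon$ |

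Table 1: Results for monotone rewards and non-negative convex quadratic costs.

### 1.2 Contributions

We assume full-information feedback, bounded functions and a budget proportional to $T$.

- In Section 4, we give one algorithm for integral decisions under a matroid constraint, with stochastic or adversarial costs. It never overspends.
- In Section 5, we prove that its ratio is optimal unless $\mathrm{NP}=\mathrm{RP}$, for load costs of every convex shape and for non-negative sos-convex polynomials. Without a matroid constraint, we obtain the entire trade-off between ratio and extra budget. For instance, recovering $1-1/e$ with quadratic costs takes exactly twice the benchmark's budget.
- For supermodular costs with a subadditive $p$-th root, given only by value queries, we show that the optimal ratio is $\Theta(2^{-p})$ for integers $p\ge4$. For the explicit degree-$p$ families it is $\Theta(3^{-p/3})$.
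- In Section 6, we settle the offline approximability of linear and monotone submodular maximization under one non-negative convex quadratic constraint.

All proofs are in the appendix.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $[s]_+=\max\{s,0\}$. The indicator vector of a set $A$ is $1_A$, and $h(A)$ means $h(1_A)$. We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$. Euclidean projection onto $\mathcal X$ is $\mathcal P_{\mathcal X}$, and $N_\alpha$ is a Poisson variable with mean $\alpha$.

## 2 Submodular and supermodular functions

A set function $f$ is submodular if $f(A+i)-f(A)\ge f(B+i)-f(B)$ whenever $A\subseteq B$ and $i\notin B$. It is supermodular if $-f$ is submodular, and normalized if $f(\emptyset)=0$.

For $y\in\mathbb R^n_+$, let $R(y)$ contain each $i$ independently with probability $1-e^{-y_i}$. Equivalently, $R(y)$ is the support of a vector of independent Poisson variables with means $y_i$. The Poisson extension of a set function is $\tilde f(y)=\mathbb E f(R(y))$. It satisfies

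$$\partial_i\tilde f(y)=\mathbb E\big[f(R(y)+i)-f(R(y))\big].\tag{1}$$

We use randomized pipage or swap rounding [16, 17], padding with dummy elements to reach a base polytope. Given only a matroid and a point $z$ in its polytope, this polynomial-time procedure returns an independent set $\mathrm{Round}(z)$. For every submodular $f$, the expected value of $f$ on this set is at least its expected value under independent sampling with marginals $z$. Hence $S=\mathrm{Round}\big((1-e^{-y_i})_i\big)$ satisfies

$$\mathbb Ef(S)\ge\tilde f(y),\qquad \mathbb Eh(S)\le\tilde h(y)\tag{2}$$

for all submodular $f$ and all supermodular $h$.

## 3 Problem formulation

A matroid on $[n]$ with polytope $\mathcal X$ is given. In round $t$, the learner plays an independent set $S_t$, earns $f_t(S_t)$ and pays $h_t(S_t)$. It then receives a value oracle for $f_t$ and the cost function $h_t$. The benchmark's budget is $\rho T$, with $\rho>0$, and the learner's is $\kappa\rho T$. The main case is $\kappa=1$.

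**Assumption 1.** Each $f_t:2^{[n]}\to[0,1]$ is normalized, monotone and submodular. The sequence $(f_t)$ is fixed in advance.

**Assumption 2.** All $h_t$ belong to one known family from Section 3.1. A known number $G\ge\max\{\rho,\kappa\rho\}$ satisfies $h_t([n])\le G$.

### 3.1 Motivating cost families

Every cost below is normalized, monotone and supermodular on sets.

**Load costs $\mathsf L_c$.** Fix a convex $c:\mathbb R_+\to\mathbb R_+$ with $c(0)=0$ and $c(s)>0$ for $s>0$, whose values and left derivatives can be evaluated. The costs are given explicitly as
$$h(y)=\sum_e\theta_e\,c(\langle a_e,y\rangle),\qquad \theta_e\ge0,\quad a_e\in\mathbb R^n_+.$$
They model energy use and congestion. Define
$$\alpha_c(\kappa)=\max\{\alpha\ge0:\ \mathbb E\,c(sN_\alpha)\le\kappa\,c(s)\ \text{ for all }s>0\}.$$
The set on the right contains $0$ and is closed by Fatou's lemma. Since $c(js)\ge jc(s)$ for integers $j\ge0$, we have $\alpha_c(\kappa)\le\kappa$. For $c(s)=s^p$ we write $\alpha_p(\kappa)$, which is the solution of $\mathbb EN_\alpha^p=\kappa$.

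**Polynomial costs $\mathsf P_p$.** Fix an even $p$. The costs are explicitly given polynomials of degree at most $p$, with non-negative coefficients and $h(0)=0$, that are sos-convex. This means that $h(y)-h(z)-\langle\nabla h(z),y-z\rangle$ is a sum of squares in $(y,z)$ [18]. The family $\mathsf P_2$ consists of all $y^\top Py+\langle b,y\rangle$ with $b\ge0$ and $P$ positive semidefinite and entry-wise non-negative. It contains the production costs of [1].

**Black-box costs $\mathsf S_p$.** Fix $p\ge1$. The costs are normalized monotone supermodular set functions, given by value oracles, with
$$h(A\cup B)^{1/p}\le h(A)^{1/p}+h(B)^{1/p}.$$
This includes the normalized monotone convex costs with monotone gradient and $h(ky)\le k^ph(y)$ for $k\ge1$, which are common in online allocation [20]. Indeed, such a cost satisfies $h(A\cup B)\le\theta^{1-p}h(A)+(1-\theta)^{1-p}h(B)$ for $0<\theta<1$, and one takes the infimum over $\theta$. Define
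$$\gamma_p(\kappa)=\int_0^\kappa\frac{dz}{(1+z^{1/p})^p-z}.$$

### 3.2 Benchmarks

A benchmark is a distribution $\mu$ over independent sets. We write $f_t(\mu)$ and $h_t(\mu)$ for expectations under $\mu$.

**Adversarial costs.** The sequence $(h_t)$ is fixed in advance. We call $\mu$ feasible if $\sum_{t\in I}h_t(\mu)\le\rho W$ for every interval $I$ of $W$ rounds.

**Stochastic costs.** The $h_t$ are i.i.d. We call $\mu$ feasible if $\mathbb Eh_t(\mu)\le\rho$.

In both models, the $r$-regret is
$$\mathrm{Reg}_T(r)=r\max_{\mu\text{ feasible}}\sum_{t=1}^Tf_t(\mu)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$

A ratio $r$ is *attainable* if, for all fixed $\rho$ and $G$, some algorithm keeps both $\mathrm{Reg}_T(r)$ and $\mathbb E\sum_th_t(S_t)-\kappa\rho T$ below $\mathrm{poly}(n)\,T^{1-\omega}$ for a constant $\omega>0$. The algorithm must run in time polynomial in $n$, $T$ and the length of the cost descriptions.

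## 4 One algorithm for integral decisions

The algorithm maintains a point $x\in\mathcal X$ and rounds at intensity $\alpha x$. In general $\tilde f$ is not concave and $\tilde h$ is not convex. We replace their gradients by vectors that still allow a comparison with every set.

**Lemma 1.** *Let $f$ be normalized, monotone and submodular, let $x\in[0,1]^n$, and put $r=1-e^{-\alpha}$. Draw $s\in[0,\alpha]$ with density $e^{s-\alpha}/r$, draw $R=R(sx)$, and set $u_i=r\,(f(R+i)-f(R))$. Then, for all $A\subseteq[n]$,*
$$rf(A)-\tilde f(\alpha x)\le\langle\mathbb Eu,\,1_A-x\rangle.$$

The main step is the counterpart for costs.

**Lemma 2.** *Let $\alpha>0$, and suppose that one of the following holds:*

*(a) $h\in\mathsf L_c$ and $\alpha\le\alpha_c(\kappa)$;*

*(b) $h\in\mathsf P_p$ and $\alpha\le\alpha_p(\kappa)$;*

*(c) $h\in\mathsf S_p$ and $\alpha\le\gamma_p(\kappa)$.*

*If $h([n])\le G$, then for any $x\in[0,1]^n$ one can compute in polynomial time a possibly random vector $w$ such that, for all $A\subseteq[n]$,*
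$$\tilde h(\alpha x)-\kappa h(A)\le\langle\mathbb Ew,\,x-1_A\rangle+1/T.\tag{3}$$
*Moreover, $\|w\|_\infty\le CG$, where $C$ depends only on the family, $\alpha$ and $\kappa$.*

For quadratic costs, $w=2\alpha^2Px+\alpha(\mathrm{diag}P+b)$. For load costs, $w$ comes from a water-filling formula. The slack $1/T$ is needed only for higher-degree polynomials, where $w$ comes from a semidefinite program.

> **Algorithm 1**
>
> **Input:** $\alpha,\kappa,\rho,G,T$ and $V>0$.
>
> Set $\Lambda=1/(\kappa\rho)$, $\eta=1/((1+\Lambda CG)\sqrt T)$, $x_1=0$ and $\lambda_1=0$.
>
> **for** $t=1$ **to** $T$ **do**
> 1. If $\sum_{s<t}h_s(S_s)>\kappa\rho T-G$, play $\emptyset$ in this and all remaining rounds.
> 2. Otherwise, play $S_t=\mathrm{Round}\big((1-e^{-\alpha x_{t,i}})_i\big)$ and observe $f_t,h_t$.
> 3. Compute $u_t$ and $w_t$ at $x_t$ by Lemmas 1 and 2.
> 4. Set $x_{t+1}=\mathcal P_{\mathcal X}\big(x_t+\eta(u_t-\lambda_tw_t)\big)$.
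> 5. Set $\lambda_{t+1}=\mathcal P_{[0,\Lambda]}\big(\lambda_t+(h_t(S_t)-\kappa\rho)/V\big)$.

The point rounded in step 2 lies in $\mathcal X$ if $\alpha\le1$, which is automatic when $\kappa\le1$. It also lies in $\mathcal X$ if the matroid is free, meaning that all sets are independent.

### 4.1 Performance guarantees

**Theorem 1. (Regret with no violation)** *Let Assumptions 1 and 2 hold, and let $\alpha$ be as in Lemma 2. Suppose that $\alpha\le1$ or that the matroid is free. Then Algorithm 1 always satisfies $\sum_th_t(S_t)\le\kappa\rho T$. In the adversarial model,*
$$\mathrm{Reg}_T(1-e^{-\alpha})\le n(1+\Lambda CG)\sqrt T+\frac{\Lambda^2V}2+\big(1+\kappa(W-1)\big)\Big(\frac{G^2T}{2V}+\Lambda G\Big)+\Lambda.$$
*In the stochastic model, the same bound holds with $W=1$.*

For fixed $\rho$ and $G$, the choice $V=\sqrt{WT}$ gives regret $\mathcal O(n\sqrt T+\sqrt{WT})$. With $V=\sqrt T$, one run has regret $\mathcal O(n\sqrt T)$ both for stochastic costs and for adversarial costs with $W=1$.

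## 5 Matching lower bounds

The next lemma says that it is hard to find a set whose loads are better than Poisson loads, even when some set has every load equal to one. It places no restriction on the size of the set.

**Lemma 3.** *Let $\psi:\mathbb R_+\to\mathbb R$ be convex and Lipschitz, with $\psi(s)\to\infty$ as $s\to\infty$, and let $\epsilon>0$. Given an explicit distribution over sets $Q\subseteq[n]$ whose sizes are bounded by a constant depending on $\psi$ and $\epsilon$, it is NP-hard to distinguish between the following cases:*

*(Yes) Some $A$ satisfies $|A\cap Q|=1$ for all $Q$ in the support.*

*(No) Every $A$ satisfies $\mathbb E\,\psi(|A\cap Q|)\ge\inf_{a\ge0}\mathbb E\,\psi(N_a)-\epsilon$.*

**Theorem 2. (Hardness)** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $c$ as in Section 3.1 and every $\kappa>0$, no ratio above $1-e^{-\alpha_c(\kappa)}$ is attainable for $\mathsf L_c$. Likewise, no ratio above $1-e^{-\alpha_p(\kappa)}$ is attainable for $\mathsf P_p$. This holds in the stochastic model and in the adversarial model with any $W$, even for the free matroid and a single load per round.*

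Theorems 1 and 2 give our main result.

**Corollary 1. (The optimal ratio)** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider the stochastic model or the adversarial model with known $W\le T^{1-\Omega(1)}$. For $\kappa=1$, the largest attainable ratio is $1-e^{-\alpha_c(1)}$ for $\mathsf L_c$ and $1-e^{-\alpha_p(1)}$ for $\mathsf P_p$. For the free matroid and any $\kappa>0$, it is $1-e^{-\alpha_c(\kappa)}$ and $1-e^{-\alpha_p(\kappa)}$, respectively.*

| $c(s)$ | $\alpha_c(1)$ | Optimal ratio at $\kappa=1$ | Least $\kappa$ giving $1-1/e$ |
|---|---|---|---|
| $s$ | $1$ | $0.632$ | $1$ |
| $s^2$ | $(\sqrt5-1)/2$ | $0.461$ | $2$ |
| $s^3$ | $\sqrt2-1$ | $0.339$ | $5$ |
| $s^4$ | $0.285$ | $0.248$ | $15$ |
| $e^s-1$ | $0$ | $0$ | none |

Table 2: Instances of Corollary 1, with decimals rounded.

For large $p$ we have $\alpha_p(1)=\Theta(3^{-p/3})$. To see this, use $j\le3^{j/3}$ for integers $j$ to obtain
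$$3^p\,e^{-\alpha}\alpha^3/6\le\mathbb EN_\alpha^p\le\exp(\alpha3^{p/3})-1.$$
The larger black-box family follows a different rate.

**Theorem 3. (Black-box costs)** *Let $\kappa=1$ and let $p\ge4$ be an integer. In the models of Corollary 1, the ratio $2^{-p}$ is attainable for $\mathsf S_p$. The ratio $9\cdot2^{-p}$ is not attainable with polynomially many value queries, even with unlimited computation.*

## 6 Consequences for offline packing

For quadratic costs, the same threshold holds when a single set must be chosen and the constraint must hold with certainty.

**Theorem 4.** *Consider maximizing $f(S)$ over $S\subseteq[n]$ subject to $h(S)\le\rho$, where $h\in\mathsf P_2$. Fix $\epsilon>0$.*

*(a) For normalized monotone submodular $f$, a randomized polynomial-time algorithm always returns a feasible set, with expected value at least $(1-e^{-\phi}-\epsilon)\mathrm{OPT}$.*

*(b) For coverage functions $f$, approximation within $1-e^{-\phi}+\epsilon$ is NP-hard.*

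*(c) For non-negative linear $f$, approximation within $\phi+\epsilon$ is NP-hard.*

Part (c) matches the $\phi$-approximation of [8].

## 7 Conclusion

For load costs and non-negative sos-convex polynomials, one Poisson variable determines the price of indivisibility. An efficient learner can earn the fraction $\Pr(N_\alpha\ge1)$ of the benchmark's reward while paying as if the benchmark's loads were multiplied by $N_\alpha$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot do better in the worst case. Our lower bounds concern the ratio, and we make no optimality claim for the dependence of the regret on $n$ or $W$. The exact constant for black-box costs remains open.

# Appendix

## A Proof of Lemma 1

Let $F(s)=\tilde f(sx)$. By (1), submodularity and monotonicity,
$$\langle\nabla\tilde f(sx),1_A\rangle\ge\mathbb E\big[f(R(sx)\cup A)-f(R(sx))\big]\ge f(A)-F(s).$$
Since $\mathbb Eu=\int_0^\alpha e^{s-\alpha}\nabla\tilde f(sx)\,ds$ and $F(0)=0$, we get
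$$\langle\mathbb Eu,1_A-x\rangle\ge\int_0^\alpha e^{s-\alpha}\big(f(A)-F(s)-F'(s)\big)\,ds=rf(A)-F(\alpha).\qquad\square$$

## B Proof of Lemma 2

Write $N=N_\alpha$, and let $Z$ have independent Poisson coordinates with means $\alpha x_i$. In cases (a) and (b), monotonicity gives $\tilde h(\alpha x)\le\mathbb Eh(Z)$.

### B.1 Load costs

We prove (3) without the slack. By linearity, it then suffices to treat $h(y)=c(\langle a,y\rangle)$.

**The water level.** Let $\xi\ge0$ be the largest solution of
$$\sum_ix_i\min\{a_i,\xi\}=\xi.$$
It can be found by sorting, and $\xi\le\sum_ia_i$. Put $B=\{i:a_i>\xi\}$ and $q=1-\sum_{i\in B}x_i$. The equation reads $q\xi=\sum_{i\notin B}x_ia_i$, so $q\ge0$ when $\xi>0$. If $\xi=0$ and $q<0$, the left side of the equation would exceed the right side for small positive arguments, which would give a positive solution. Hence $q\ge0$ in all cases.

Let $Y$ equal $a_i$ with probability $x_i$ for each $i\in B$, and equal $\xi$ with probability $q$.

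**An affine minorant.** Let $\sigma$ be the left derivative of $c$ at $\xi$, with $\sigma=0$ if $\xi=0$. Define
$$w_i=\kappa\big(\sigma\min\{a_i,\xi\}+[c(a_i)-c(\xi)]_+\big),\qquad \ell(y)=c(\xi)-\sigma\xi+\langle w,y\rangle/\kappa.$$
The equation for $\xi$ gives
$$\ell(x)=c(\xi)+\sum_{i\in B}x_i\big(c(a_i)-c(\xi)\big)=\mathbb Ec(Y).$$

Let $D(s)=c(s)-c(\xi)-\sigma(s-\xi)$ for $s\ge\xi$, and $D(s)=0$ for $s\le\xi$. This function is convex and vanishes at $0$, so it is superadditive. Moreover, $w_i/\kappa=\sigma a_i+D(a_i)$. With $s=\sum_{i\in A}a_i$, it follows that
$$\ell(1_A)\le c(\xi)+\sigma(s-\xi)+D(s)\le c(s)=h(A).$$

**Decoupling.** Suppose $\xi>0$. For each $i\notin B$, replace each of the $Z_i$ summands $a_i$ in $\langle a,Z\rangle$ independently by $\xi$ with probability $a_i/\xi$, and by $0$ otherwise. This preserves the conditional mean given $Z$. By Jensen's inequality, it cannot decrease the expectation of $c$. The number of resulting summands $\xi$ is Poisson with mean $\alpha q$.

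The new sum therefore has the law of $Y_1+\dots+Y_N$, where the $Y_l$ are independent copies of $Y$, independent of $N$. If $\xi=0$, the original sum already has this law. For $N\ge1$, convexity gives $c(\sum_lY_l)\le\frac1N\sum_lc(NY_l)$. Thus
$$\mathbb Eh(Z)\le\mathbb Ec(NY)\le\kappa\,\mathbb Ec(Y)=\kappa\,\ell(x).$$
We conclude that
$$\tilde h(\alpha x)-\kappa h(A)\le\kappa\big(\ell(x)-\ell(1_A)\big)=\langle w,x-1_A\rangle.$$

Finally, $\sigma\xi\le c(2\xi)\le\kappa c(\xi)/\Pr(N=2)$. Hence $0\le w_i\le\kappa\big(1+\kappa/\Pr(N=2)\big)h([n])$. $\square$

### B.2 Polynomial costs

**The quadratic case.** Here
$$\mathbb Eh(Z)=q(x):=\alpha^2x^\top Px+\alpha\langle\mathrm{diag}P+b,\,x\rangle.\tag{4}$$
The function $q$ is convex. Since $P$ and $b$ are non-negative, $q(1_A)\le(\alpha^2+\alpha)h(A)\le\kappa h(A)$. Therefore $w=\nabla q(x)$ satisfies (3), and $\|w\|_\infty\le(2\alpha^2+\alpha)G$.

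**General degree.** Let $\mathcal K$ be the set of linear functionals $L$ on polynomials of degree at most $p$ with the following properties:

- $L(1)=1$.
- The value of $L$ on a monomial lies in $[0,1]$ and depends only on which variables occur in it.
- $L(g^2)\ge0$ whenever $\deg g\le p/2$.

The set $\mathcal K$ is convex and compact, and it contains evaluation at each $1_A$. For $L\in\mathcal K$, put $m=(L(y_i))_i$. We claim that
$$\tilde h(\alpha m)\le\kappa L(h).\tag{5}$$

Let $Z'$ have independent Poisson coordinates with means $\alpha m_i$. Consider a monomial $y_{i_1}\cdots y_{i_d}$ with $d\le p$. For a partition $\pi$ of $[d]$, set
$$t_\pi=\prod_{B\in\pi}L\Big(\prod_{l\in B}y_{i_l}\Big)\ge0.$$
By the Poisson moment formula, the expectation of the monomial at $Z'$ is $\sum_\pi\alpha^{|\pi|}t_\pi$, summed over the partitions in which $i_l$ is constant on each block.

Let $L^{\otimes j}$ apply $L$ separately to each of $j$ vectors of variables $y^1,\dots,y^j$. Its value on the same monomial at $y^1+\dots+y^j$ is
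$$\sum_\pi j(j-1)\cdots(j-|\pi|+1)\,t_\pi,$$
now summed over all partitions. Averaging over $j=N$ turns the falling factorial into $\alpha^{|\pi|}$. Since $h$ has non-negative coefficients,
$$\tilde h(\alpha m)\le\mathbb Eh(Z')\le\mathbb E\,L^{\otimes N}\big(h(y^1+\dots+y^N)\big).$$

We now apply Jensen's inequality in its sum-of-squares form, as in [19]. For $j\ge1$, the point $z=\sum_ly^l$ is the average of the points $jy^l$. By sos-convexity, $\frac1j\sum_lh(jy^l)-h(z)$ is a sum of squares, because the gradient terms cancel. The squared polynomials have degree at most $p/2$. The functional $L^{\otimes j}$ is non-negative on such squares, since its moment matrix is a principal submatrix of a tensor power of that of $L$. Therefore
$$L^{\otimes j}(h(z))\le L(h(jy))\le j^pL(h).$$
The term $j=0$ vanishes and $\mathbb EN^p\le\kappa$, so (5) follows.

Define the concave function $\Psi(w)=\min_{L\in\mathcal K}\{\kappa L(h)+\langle w,x-m\rangle\}$. By (1), the partial derivatives of $\tilde h$ lie in $[0,G]$. The minimax theorem and (5) give
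$$\max_{\|w\|_\infty\le\alpha G}\Psi(w)=\min_{L\in\mathcal K}\big\{\kappa L(h)+\alpha G\|x-m\|_1\big\}\ge\tilde h(\alpha x).$$
Let $w$ maximize $\Psi$ over this box to within $1/T$. Taking $L$ to be evaluation at $1_A$ proves (3).

The set $\mathcal K$ has a semidefinite description of size $n^{\mathcal O(p)}$. In the coordinates given by non-constant multilinear monomials, it contains a ball of radius $n^{-\mathcal O(p)}$ around the moments of the uniform distribution on $\{0,1\}^n$. The ellipsoid method therefore finds $w$ in polynomial time for fixed $p$. $\square$

### B.3 Black-box costs

Let $\Phi(y,z)=(y^{1/p}+z^{1/p})^p$, and let $\Gamma$ be the inverse function of $\gamma_p$. Then $\Gamma(0)=0$, $\Gamma(\alpha)\le\kappa$ and $\Gamma'=\Phi(\Gamma,1)-\Gamma\ge1$.

For $s>0$, put $(a_s,b_s)=\nabla\Phi(\Gamma(s),1)$, and note that $a_s\ge1$. Since $\Phi$ is concave and homogeneous of degree one,
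$$\Phi(y,z)\le a_sy+b_sz,\qquad\Gamma'=(a_s-1)\Gamma+b_s,\qquad\Gamma''=(a_s-1)\Gamma'.$$
For every set $R$, supermodularity and the definition of $\mathsf S_p$ give
$$\sum_{i\in A}\big(h(R+i)-h(R)\big)\le h(R\cup A)-h(R)\le(a_s-1)h(R)+b_sh(A).$$
Let $D(s)=\tilde h(sx)-\Gamma(s)h(A)$. Taking expectations over $R=R(sx)$, we obtain
$$\langle\nabla\tilde h(sx),x-1_A\rangle\ge D'-(a_s-1)D=\Gamma'\cdot(D/\Gamma')'.$$
Multiply by $\Gamma'(\alpha)/\Gamma'(s)$ and integrate over $(0,\alpha]$. Since $D(0)=0$, the right side becomes $D(\alpha)\ge\tilde h(\alpha x)-\kappa h(A)$.

Thus (3) holds if we draw $s$ uniformly from $[0,\alpha]$, draw $R=R(sx)$, and set
$$w_i=\alpha\,\frac{\Gamma'(\alpha)}{\Gamma'(s)}\big(h(R+i)-h(R)\big).$$
Each entry lies in $[0,\alpha\Gamma'(\alpha)G]$. $\square$

## C Proof of Theorem 1

A round costs at most $G$, so step 1 enforces the budget. Let $\tau$ be the number of rounds in which step 2 is executed. The event $\{t\le\tau\}$ is determined before round $t$. Fix a feasible $\mu$ with mean $z\in\mathcal X$, and write $r=1-e^{-\alpha}$.

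**Primal updates.** The standard bound for projected gradient ascent [21] holds on every sample path:
$$\sum_{t\le\tau}\langle u_t-\lambda_tw_t,\,z-x_t\rangle\le\frac n{2\eta}+\frac{\eta Tn(1+\Lambda CG)^2}2=n(1+\Lambda CG)\sqrt T.$$
Condition on the past and on $(f_t,h_t)$. Apply Lemmas 1 and 2, averaged over $A\sim\mu$, together with (2). Summing over $t$ gives
$$\mathbb E\sum_{t\le\tau}\Big[rf_t(\mu)-f_t(S_t)+\lambda_t\big(h_t(S_t)-\kappa\rho\big)-\kappa\lambda_t\big(h_t(\mu)-\rho\big)\Big]\le n(1+\Lambda CG)\sqrt T+\Lambda.\tag{6}$$

**Dual updates.** For every $\lambda\in[0,\Lambda]$, the same pathwise bound gives
$$\sum_{t\le\tau}(\lambda-\lambda_t)\big(h_t(S_t)-\kappa\rho\big)\le\frac{\Lambda^2V}2+\frac{G^2T}{2V}.$$
If $\tau=T$, take $\lambda=0$. Otherwise $\sum_{t\le\tau}(h_t(S_t)-\kappa\rho)>\kappa\rho(T-\tau)-G$, and we take $\lambda=\Lambda$. In both cases,
$$\sum_{t\le\tau}\lambda_t\big(h_t(S_t)-\kappa\rho\big)\ge T-\tau-\Lambda G-\frac{\Lambda^2V}2-\frac{G^2T}{2V}.\tag{7}$$

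**The benchmark's cost.** Let $X=\sum_{t\le\tau}\lambda_t(h_t(\mu)-\rho)$. In the stochastic model, $h_t$ is independent of the past, so $\mathbb EX\le0$.

In the adversarial model, split $[\tau]$ into blocks of length $W$ and a remainder of fewer than $W$ rounds. A block would contribute at most $0$ if $\lambda_t$ were frozen at its first value. Since $\lambda_t$ moves by at most $G/V$ per round, the block contributes at most $G^2W(W-1)/(2V)$. The remainder contributes at most $\Lambda G(W-1)$. Hence
$$X\le(W-1)\Big(\frac{G^2T}{2V}+\Lambda G\Big).$$

Substitute these bounds and (7) into (6), and use $T-\tau\ge\sum_{t>\tau}rf_t(\mu)$. This proves the theorem. $\square$

## D Proof of Lemma 3

We use the hardness of Label Cover [22, 23]. An instance is a bipartite graph with sides $U,U'$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u\in U$ to that of $v\in U'$. For every $\delta>0$, there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

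**Parameters.** Let $\psi^*=\inf_a\mathbb E\psi(N_a)$, and let $L$ be a Lipschitz constant of $\psi$. Choose, in this order:

- $M\ge1$ such that $\psi(s)\ge\psi^*$ for all $s\ge M$;
- an integer $k\ge2$ such that $LM/k\le\epsilon/2$, and put $K=kM$;
- $\delta>0$ such that $k^2K^2\delta\,(\psi^*-\min\psi)\le\epsilon/2$.

**Construction.** The items are the pairs in $U\times\Sigma$. Draw $v\in U'$ with probability proportional to its degree. Draw independent uniform neighbors $u_1,\dots,u_k$ of $v$, and a uniform map $z:\Sigma'\to[k]$. Set
$$Q=\{(u_j,\sigma):\ j\in[k],\ \sigma\in\Sigma,\ z(\pi_{u_jv}(\sigma))=j\}.$$
This distribution can be listed in polynomial time, and $|Q|\le k|\Sigma|$.

For a set $A$ of items, let $A_u=\{\sigma:(u,\sigma)\in A\}$. An item can enter $Q$ through only one index $j$, even if some neighbors coincide. Therefore
$$|A\cap Q|=\sum_{j=1}^k\sum_{\sigma\in A_{u_j}}\mathbf 1\{z(\pi_{u_jv}(\sigma))=j\}.\tag{8}$$

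**Completeness.** Let $A$ pair each $u\in U$ with its label in a satisfying labeling. All $k$ labels in (8) project to the label of $v$, so exactly one term equals $1$.

**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and fix any $A$. Condition on $(v,u_1,\dots,u_k)$, and let $m=\sum_j|A_{u_j}|$. There are three cases.

*Case 1: $m>K$.* The conditional mean of (8) is $m/k>M$. By Jensen's inequality, the conditional expectation of $\psi(|A\cap Q|)$ is at least $\psi^*$.

*Case 2: $m\le K$ and the sets $\pi_{u_jv}(A_{u_j})$ are pairwise disjoint.* Grouping by projected label, (8) becomes $\sum_ln_lB_l$. Here the $B_l$ are independent Bernoulli$(1/k)$ variables, and the positive integers $n_l$ sum to $m$.

A sum of $n_l$ independent copies of $B_l$ is an average of $n_l$ copies of $n_lB_l$. By convexity, replacing each $n_lB_l$ by such a sum cannot increase the expectation of $\psi$. The result is a $\mathrm{Bin}(m,1/k)$ variable.

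A Bernoulli$(q)$ variable can be coupled with $N_q$ at expected distance $2(e^{-q}-1+q)\le q^2$. The conditional expectation is therefore at least
$$\mathbb E\psi(N_{m/k})-Lm/k^2\ge\psi^*-\epsilon/2.$$

*Case 3: $m\le K$ and two of the projected sets intersect.* We show that this case is rare. Label each $u$ by a uniform element of $A_u$. Independently, label each $v$ by choosing a uniform neighbor $u'$ and projecting a uniform element of $A_{u'}$. Use arbitrary labels when a list is empty.

For a uniform edge $uv$, the triple $(v,u,u')$ has the law of $(v,u_j,u_{j'})$ for any $j\ne j'$. If both lists have size at most $K$ and their projections intersect, the edge is satisfied with probability at least $1/K^2$. That event thus has probability at most $K^2\delta$. By a union bound over pairs, Case 3 has probability at most $k^2K^2\delta$. In this case we use $\psi\ge\min\psi$.

Combining the three cases gives $\mathbb E\psi(|A\cap Q|)\ge\psi^*-\epsilon$. $\square$

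## E Proof of Theorem 2

Suppose that $r>1-e^{-\alpha_c(\kappa)}$ is attainable. Choose $\beta>\alpha_c(\kappa)$ and $\epsilon>0$ with $r\ge1-e^{-\beta}+4\epsilon$.

**Choice of $\psi$.** By the definition of $\alpha_c$, some $\zeta>0$ satisfies $\mathbb Ec(\zeta N_\beta)>\kappa c(\zeta)$. By Fatou's lemma and continuity of $c$, we may take $\zeta$ rational. Put $c_\zeta(s)=c(\zeta s)/c(\zeta)$.

For an integer $J\ge2$, let $\hat c$ agree with $c_\zeta$ on $[0,J]$ and continue along its left tangent at $J$. Then $\hat c$ is convex and Lipschitz, and $\hat c\le c_\zeta$. Let $\chi(a)=\mathbb E\hat c(N_a)$. By monotone convergence, we can fix $J$ so that $\chi(\beta)>\kappa$.

The derivative $\chi'(a)=\mathbb E[\hat c(N_a+1)-\hat c(N_a)]$ is non-decreasing and at least $1$. Set
$$\lambda=e^{-\beta}/\chi'(\beta),\qquad\psi(s)=\lambda\hat c(s)-\min\{s,1\}.$$
This $\psi$ satisfies the hypotheses of Lemma 3. The function $\mathbb E\psi(N_a)=\lambda\chi(a)-(1-e^{-a})$ is convex in $a$ and stationary at $\beta$. Its infimum therefore exceeds $\lambda\kappa-(1-e^{-\beta})$.

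Given an instance from Lemma 3, define
$$f(S)=\mathbb E\min\{|S\cap Q|,1\},\qquad h(S)=\mathbb E\,c_\zeta(|S\cap Q|).$$
In the No case, every set $S$ satisfies
$$f(S)-\lambda h(S)\le\theta:=1-e^{-\beta}-\lambda\kappa+\epsilon.\tag{9}$$

**The online instance.** Draw independent copies $Q_t,Q'_t$ of $Q$ in advance. Take the free matroid, $\rho=1$, and
$$f_t(S)=\min\{|S\cap Q_t'|,1\},\qquad h_t(S)=c_\zeta(|S\cap Q_t|).$$
Each $h_t$ lies in $\mathsf L_c$ and has a single load. Since $|Q_t|$ is bounded, $G$ is a constant.

In the Yes case, $f_t(A)=h_t(A)=1$ in every round. Thus $A$ is feasible in the stochastic model and for every window length. Run the assumed algorithm with $T=\mathrm{poly}(n)$ large enough that its regret bound plus $\lambda$ times its overspending bound is at most $\epsilon T$. The pair $(Q_t,Q_t')$ is independent of $S_t$. For a uniformly random round $t$, it follows that
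$$\mathbb E\big[f(S_t)-\lambda h(S_t)\big]\ge r-\lambda\kappa-\epsilon\ge\theta+2\epsilon.$$

Since $f-\lambda h\le1$, the event $f(S_t)-\lambda h(S_t)>\theta+\epsilon$ has probability at least a positive constant. In the No case, (9) holds for every set played. Evaluating $f(S_t)-\lambda h(S_t)$ to within $\epsilon/3$ therefore distinguishes the two cases with one-sided error. This gives $\mathrm{NP}=\mathrm{RP}$.

For $\mathsf P_p$, take $c(s)=s^p$. The costs $(\sum_{i\in Q_t}y_i)^p$ have non-negative coefficients. They are sos-convex because $s^p-z^p-pz^{p-1}(s-z)$ is a non-negative binary form, and hence a sum of squares. $\square$

## F Proof of Theorem 3

The denominator in the definition of $\gamma_p$ is non-decreasing, so $\gamma:=\gamma_p(1)\ge1/(2^p-1)$. Theorem 1 then gives the ratio $1-e^{-\gamma}\ge\gamma/(1+\gamma)\ge2^{-p}$.

For the lower bound we hide a random set, as in [24]. Put $K=2^{p-3}$, $\delta=1/(20K^2)$ and $n=6M/\delta$, where $M$ is a large integer. Let $A$ be a uniform subset of $[n]$ of size $M$. For a set $S$, write
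$$a=\frac{|S\setminus A|}M,\qquad b=\frac{|S\cap A|}M,\qquad s=a+b,\qquad d=[b-\delta(1+s)]_+.$$
Define
$$f(S)=\min\{s,1\},\qquad h(S)=s+K^2(s^2-d^2).$$

**Membership in $\mathsf S_p$.** As a function of $(a,b)$, $h$ is continuously differentiable and piecewise quadratic, with non-negative second partial derivatives. It is therefore supermodular. Being normalized and non-negative, it is also monotone.

Write $h=s+K^2(a^2+2ab)+K^2g$, where $g=b^2-d^2\ge0$. Then $Ka\le\sqrt h$ and $s\le h$. Since $b\le1$, we also have $b\le\sqrt h$, and so $s\le2\sqrt h$. Both partial derivatives of $g$ are at most $2\delta(2+s)$.

Take disjoint sets $S_1,S_2$ with $s_2\le s_1$. Then
$$g(S_1\cup S_2)-g(S_1)\le4\delta(1+s_1)s_2\le4\delta\big(\sqrt{s_1s_2}+s_1s_2\big)\le20\delta\sqrt{h_1h_2}.$$
It follows that
$$h(S_1\cup S_2)-h_1-h_2\le2K^2(a_1a_2+a_1b_2+a_2b_1)+\sqrt{h_1h_2}\le(4K+3)\sqrt{h_1h_2}.$$
For $p\ge4$ we have $4K+3\le2^p-2$. Pairing the terms of the binomial expansion and applying the AM–GM inequality gives
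$$\big(h_1^{1/p}+h_2^{1/p}\big)^p\ge h_1+h_2+(2^p-2)\sqrt{h_1h_2}.$$
Thus $h^{1/p}$ is subadditive on disjoint sets, and by monotonicity on all sets.

**Indistinguishability.** Use the free matroid and the pair $(f,h)$ in every round, with $\rho=6/5$. Then $f(A)=1$ and $h(A)\le1+4\delta K^2=\rho$. The bound $G$ depends only on $p$.

For a fixed $S$, the variable $|S\cap A|$ is hypergeometric with mean $\delta|S|/6$. The Chernoff bound gives
$$\Pr(d>0)=\Pr\big(|S\cap A|>\delta(M+|S|)\big)\le2^{-\delta M}.$$
When $d=0$, the value $h(S)=s+K^2s^2$ does not depend on $A$. Couple the algorithm's run with a run in which every answer is $s+K^2s^2$. For $T=\mathrm{poly}(n)$, a union bound shows that all sets queried or played have $d=0$ with probability $1-o(1)$.

Choose such a $T$ so that the regret and overspending bounds are $o(T)$. On the event above, $f(S_t)\le\sqrt{h(S_t)}/K$. By Jensen's inequality, the expected average reward is at most $\sqrt{6/5}/K+o(1)$. Since $8\sqrt{6/5}<9$, the ratio $9\cdot2^{-p}$ is not attainable. $\square$

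## G Proof of Theorem 4

**Part (b).** Apply Appendix E with $c(s)=s^2$, $\kappa=1$ and $\beta$ slightly above $\phi$. Then $h(S)=1_S^\top P1_S$ with $P=\mathbb E[1_Q1_Q^\top]$, and $f$ is a weighted coverage function. In the Yes case, $f(A)=h(A)=1$. In the No case, (9) shows that $h(S)\le1$ implies $f(S)\le1-e^{-\beta}+\epsilon$. Both $\beta-\phi$ and $\epsilon$ can be made arbitrarily small.

**Part (c).** Keep $\hat c$ and $\chi$ as in part (b), but set $\lambda=1/\chi'(\beta)$ and $\psi(s)=\lambda\hat c(s)-s$. The number $\chi'(\beta)$ is an average of increments of $\hat c$, and it is strictly below the final slope $2J$. Hence $\psi(s)\to\infty$, and Lemma 3 applies.

The infimum of $\mathbb E\psi(N_a)=\lambda\chi(a)-a$ is attained at $\beta$ and exceeds $\lambda-\beta$. Let $f(S)=\mathbb E|S\cap Q|$, which is linear, and let $h(S)=\mathbb E|S\cap Q|^2$. In the Yes case, $f(A)=h(A)=1$. In the No case, $f(S)-\lambda h(S)\le\beta-\lambda+\epsilon$, so $h(S)\le1$ implies $f(S)\le\beta+\epsilon$.

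**Part (a).** It suffices to lose $\mathcal O(\epsilon)$ for $\epsilon<1/2$. Put $\delta=(\epsilon^4/12)^2$ and $k=\lceil1/(\epsilon\delta)\rceil$. We use standard partial enumeration: extend every feasible set $B$ of size at most $k$ as described below, and return the best result.

If an optimal set $A$ has at most $k$ items, we are done. Otherwise, consider the set $B$ of its first $k$ items in greedy order. Every other item of $A$ has marginal value at most $\mathrm{OPT}/k$ with respect to $B$.

*Removing expensive items.* On the items outside $B$, define
$$f'(S)=f(B\cup S)-f(B),\qquad h'(S)=h(B\cup S)-h(B),\qquad\rho'=\rho-h(B).$$
Then $h'\in\mathsf P_2$. Delete every item with $h'(\{i\})>\delta\rho'$. By superadditivity, at most $1/\delta$ items of $A$ are deleted. The surviving part $A'$ of $A\setminus B$ therefore satisfies $f(B)+f'(A')\ge(1-\epsilon)\mathrm{OPT}$.

Every surviving item has $f'(\{i\})\le\mathrm{OPT}$, since $B+i$ is feasible. If $\rho'=0$, positive semidefiniteness implies that $h'$ vanishes on the surviving items, and we take them all. Otherwise, rescale so that $\rho'=1$.

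*The fractional point.* Let $\alpha=(1-\epsilon)\phi$, so that $\alpha+\alpha^2\le1-\epsilon$. Let $q$ be the function (4) for $h'$. The points of the unit cube with $q(x)\le1-\epsilon$ form a convex set containing $1_{A'}$.

Run projected gradient ascent on this set for $\lceil n^2/\epsilon^2\rceil$ steps, using the vectors of Lemma 1 for $f'$. By that lemma and the bound of [21], a uniformly random iterate $x$ satisfies
$$\mathbb E\tilde f'(\alpha x)\ge(1-e^{-\alpha})f'(A')-\epsilon\,\mathrm{OPT}.$$
Draw $R=R(\alpha x)$. Return $B\cup R$ if $h'(R)\le1$, and return $B$ otherwise.

*Concentration.* Condition on $x$, so that $\mathbb Eh'(R)\le q(x)\le1-\epsilon$. For any set function $g$, the Efron–Stein inequality gives
$$\operatorname{Var}g(R)\le\mathbb E\sum_{i\in R}\big(g(R)-g(R-i)\big)^2.$$

For $g=h'$, the differences sum to at most $2h'(R)$. By Cauchy–Schwarz for the form $P$, each is at most $\delta+2\sqrt{\delta h'(R)}$. Hence $v=\operatorname{Var}h'(R)$ satisfies
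$$v\le2\delta+4\sqrt\delta\;\mathbb E\,h'(R)^{3/2}\le2\delta+4\sqrt\delta\,(1+v).$$
This gives $v\le12\sqrt\delta=\epsilon^4$. By Chebyshev's inequality, $\Pr(h'(R)>1)\le\epsilon^2$.

For $g=f'$, the differences sum to at most $f'(R)$, and each is at most $\mathrm{OPT}$. With $m=\tilde f'(\alpha x)$, we obtain $\mathbb Ef'(R)^2\le m^2+m\,\mathrm{OPT}$. By Cauchy–Schwarz, discarding the infeasible outcomes loses at most $\epsilon(m+\mathrm{OPT})$.

Averaging over $x$, the expected value of the returned set is at least
$$f(B)+(1-\epsilon)\mathbb Em-\epsilon\,\mathrm{OPT}\ge\big(1-e^{-\phi}-\mathcal O(\epsilon)\big)\mathrm{OPT}.\qquad\square$$
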